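# Two-Sided Error Probabilistic Inference and the Inclusion Structure of Reliable Identification

Claude

*Autonomous unpublished manuscript*

Kinber and Zeugmann characterized one-sided error probabilistic inference by reliable frequency identification and obtained a hierarchy with the breakpoints $1, 1/2, 1/3,\dots$. We admit error on both sides: each function from a set $\mathfrak M$ must be identified with probability $p$ or rejected with probability $q$. For EX-identification with any anomaly bound, and for BC-identification without anomalies, this coincides with a frequency notion and with a team notion depending only on $\lfloor 1/p\rfloor$ and $\lfloor (1-q)/p\rfloor$. Here $p$ is assumed rational if $(1-q)/p$ is a positive integer. We then determine all inclusions between the team notions, with arbitrary anomaly bounds, when $\mathfrak M$ is the set of recursive or of total functions and the simulating type is not $\mathrm{BC}^*$. This settles two problems of Kinber and Zeugmann.

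## 1. Introduction

In the model of learning that goes back to Gold (1967), a machine reads the values of a function and keeps proposing programs for it. Explanatory (EX) identification asks that the proposals converge to a correct program. Behaviorally correct (BC) identification asks only that almost all of them be correct. Either demand can be relaxed by tolerating anomalies (Case and Smith, 1983), by employing a team (Smith, 1982), or by asking for success only with some frequency (Podnieks, 1974) or probability. Pitt (1989) proved that, without anomalies, frequency $p$, probability $p$, and teams of $\lfloor1/p\rfloor$ machines have equal power.

A machine is *reliable* on a set $\mathfrak M$ if it signals its failure, by infinitely many error messages, on every function from $\mathfrak M$ that it does not identify (Blum and Blum, 1975; Minicozzi, 1976). Kinber and Zeugmann (1991) combined reliability with randomization. Their machines have one-sided error, i.e., the coin has no influence on whether failure is signalled. They proved that such machines are equivalent to reliable frequency machines and that only $\lfloor1/p\rfloor$ matters. They also proved that reliable EX-identification on the total functions with frequency $1/(n+1)$ cannot be simulated by $n$ BC-machines. We strengthen both the characterization and the hierarchy theorem.

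First, we let the signal of failure be uncertain too. Every function from $\mathfrak M$ is to be identified with probability at least $p$ or rejected with probability at least $q$. For $\mathrm{EX}^a$ and BC we show that this is equivalent to a frequency notion and to the following team notion: there are $n=\lfloor1/p\rfloor$ members, and whenever more than $k=\lfloor(1-q)/p\rfloor$ of them accept a function from $\mathfrak M$, one of these identifies it (Theorem 3). If $(1-q)/p$ is a positive integer, we need $p$ to be rational. Pitt's theorem is the case $q=0$, and that of Kinber and Zeugmann is the case $q=1$.

Second, we solve the inclusion problem for these teams, for all anomaly bounds, excluding only $\mathrm{BC}^*$ as the simulating type (Theorem 10). Let $c$ be the number of ordinary machines of the simulating type needed to replace one machine of the simulated type. On any fixed $\mathfrak M$ containing the recursive functions, $(n,k)$-teams can be simulated by $(n',k')$-teams exactly if
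$$cn\le n'\quad\text{and}\quad ck\le k'.$$
If reliability is given on the recursive functions but demanded on all total functions, the exact condition is $cn\le k'$. The main tool is a diagonalization producing effectively closed classes all of whose members are recursive.

Two questions from the last section of Kinber and Zeugmann (1991) are thereby answered. Reliable $\mathrm{BC}^a$-identification on the total functions grows strictly with $a$. Moreover, at every frequency $1/n$, reliability on the total functions is strictly more restrictive than reliability on the recursive functions.

Without reliability, the trade-off between anomalies and team size is due to Smith (1982) for EX and to Daley (1983) for BC. Probabilistic EX-inference with anomalies was treated by Pitt and Smith (1988). Case, Jain, and Ngo Manguelle (1994) give other trade-offs for reliable machines. Jain, Kinber, Wiehagen, and Zeugmann (2003) derive anomaly hierarchies for single machines that must refute the *recursive* functions they do not learn. We claim no novelty for the one-machine anomaly hierarchies on the recursive functions.

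Several of our devices are inherited. Guessing a threshold and voting come from Podnieks (1974, 1975) and Pitt (1989), and amalgamating programs comes from Case and Smith (1983). Ranking machines by their last error message adapts Minicozzi (1976). Priority diagonalizations against teams occur in Smith (1982) and in Kinber and Zeugmann (1991). A diagram of the new hierarchy follows Section 3.

## 2. Basic Definitions and Notations

Our notation is that of Rogers (1967). We write $\mathbb R$ for the recursive and $\mathbb{TF}$ for the total functions on $\mathbb N$, and $f[s]$ for $(f(0),\dots,f(s-1))$. A function is *binary* if its values lie in $\{0,1\}$. For $a\in\mathbb N\cup\{*\}$, the relation $\psi=_af$ says that $\psi$ is undefined or differs from $f$ on at most $a$ arguments, where $*$ means finitely many. Proper inclusion is written $\subset$.

Fix an acceptable programming system $\varphi$. An argument $x$ is a *convergent error* of the program $e$, relative to $f$, if $\varphi_e(x)$ is defined and differs from $f(x)$. This error is *visible at time $v$* if $x<v$ and the computation takes at most $v$ steps. Programs described in proofs are obtained from the s-m-n theorem, so equal parameters yield equal programs.

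An inductive inference machine (IIM) is a total recursive map from finite sequences to programs. The usual slowing down of computations gives an effective list of IIMs such that whatever some IIM identifies, in any sense below, is identified by one on the list.

**Definition 1.** An IIM $M$ *$\mathrm{EX}^a$-identifies* $f$ if $M(f[s])$ converges to a program $e$ with $\varphi_e=_af$. It *$\mathrm{BC}^a$-identifies* $f$ if $\varphi_{M(f[s])}=_af$ for almost all $s$. These criteria are called *types*, and the index $0$ is omitted. For a type ID, a class $U$ belongs to $\mathrm{ID}_{\rm team}(n)$ if there are $n$ IIMs such that each $f\in U$ is ID-identified by one of them. We write ID for $\mathrm{ID}_{\rm team}(1)$ and put $\mathrm{ID}_{\rm team}(0)=\{\emptyset\}$.

An identified total function is always recursive. We shall use the inclusion $\mathrm{EX}^*\subseteq\mathrm{BC}$ (Case and Smith, 1983).

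A *signalling* IIM outputs pairs $(e,\beta)$ with $\beta\in\{0,1\}$, and the pairs $(e,0)$ are *error messages*. Its run on $f$ *accepts* if it contains only finitely many error messages, and *rejects* otherwise. The run *succeeds* if it accepts and its programs ID-identify $f$.

A probabilistic machine has a fair coin with finitely many sides, and is a total signalling machine for every sequence $\omega$ of flips. By König's lemma, each output depends on a computably bounded number of flips. Below, $\mathfrak M\subseteq\mathbb{TF}$, $0<p\le1$, and $0\le q\le1$.

**Definition 2.** $U\in\mathfrak M\text{-}\mathrm{ID}_{\rm prob}(p,q)$ if there is a probabilistic machine such that

1. on every $f\in U$ it succeeds with probability at least $p$;
2. on every $f\in\mathfrak M$ it succeeds with probability at least $p$ or rejects with probability at least $q$.

**Definition 3.** A signalling IIM *$\mathrm{EX}^a$-succeeds on $f$ with frequency $p$* if, for some program $e$ with $\varphi_e=_af$, the times at which it outputs $(e,1)$ have lower density at least $p$. It *BC-succeeds with frequency $p$* if the times at which it outputs some $(e,1)$ with $\varphi_e=f$ have lower density at least $p$. It *rejects with frequency $q$* if its error messages have upper density at least $q$. The class $\mathfrak M\text{-}\mathrm{ID}_{\rm freq}(p,q)$ is defined as in Definition 2, with frequency in place of probability.

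**Definition 4.** Let $n\ge1$ and $0\le k\le n$. Then $U\in\mathfrak M\text{-}\mathrm{ID}_{\rm team}(n,k)$ if there are $n$ signalling IIMs such that one of them succeeds on $f$ whenever

1. $f\in U$, or
2. $f\in\mathfrak M$ and more than $k$ of them accept $f$.

Clearly $\mathfrak M\text{-}\mathrm{ID}_{\rm team}(n,n)=\mathrm{ID}_{\rm team}(n)$. For $(n,k)=(1,0)$ we obtain the reliable classes $\mathfrak M\text{-}\mathrm{RBC}^a$ and $\mathfrak M\text{-}\mathrm{REX}^a$ of Kinber and Zeugmann (1991). In the EX case, one converts mind changes into error messages and conversely.

A class $S\subseteq\mathbb{TF}$ is $\Sigma^0_2$ if $S=\{f:\exists u\,\forall v\ R(u,f[v])\}$ for a decidable $R$. A *flag* is a recursive $\{0,1\}$-valued function $F$ on finite sequences. It accepts $f$ if $F(f[s])=1$ for almost all $s$. The $\Sigma^0_2$ classes are, uniformly, the classes accepted by flags: keep a candidate $u$, and output $0$ and increase $u$ whenever the candidate is refuted.

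A class is *effectively closed* if it is the set of infinite paths of a decidable binary tree. Such a class is $\Sigma_2^0$. A function outside it is even recognized as such after finitely many values.

## 3. Results

### 3.1. Two-Sided Error Probabilistic Inference and Frequency Identification

We first bring teams into a normal form.

**Lemma 1.** *Let $A_0,A_1,\dots$ be uniformly $\Sigma^0_2$, and let $E(f)=\{e:f\in A_e\}$. For each $k$, the class $\{f:\operatorname{card}E(f)>k\}$ is $\Sigma^0_2$. Moreover, there are recursive functions $R_1,R_2,\dots$ such that, if $E(f)$ has exactly $d<\infty$ elements, then $R_1(f[s]),\dots,R_d(f[s])$ converge to these elements.*

*Proof.* For the first assertion, quantify existentially over $k+1$ distinct indices and their witnesses. For the second, define the weight of $e$ at time $s$ as $e$ plus the last time up to $s$ at which the flag of $A_e$ was $0$ (plus $0$ if there is no such time). Let $R_j$ return the index of $j$th smallest weight, breaking ties by index.

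Only finitely many indices can have weight below a given bound, so $R_j$ is computable. The weights of the members of $E(f)$ stabilize, and every other weight tends to infinity. Hence the members of $E(f)$ eventually occupy the first $d$ places in a fixed order. Q.E.D.

**Lemma 2.** *For every type, $U\in\mathfrak M\text{-}\mathrm{ID}_{\rm team}(n,k)$ iff there are a $\Sigma^0_2$ class $S$ and IIMs $M_1,\dots,M_n$ such that*

(i) *each function in $U\cup(S\cap\mathfrak M)$ is identified by one of $M_1,\dots,M_n$;*

(ii) *each function in $U\setminus S$ is identified by one of $M_1,\dots,M_k$.*

*Proof.* Assume (i) and (ii). Let the first $k$ machines send no error messages, and let the others signal according to a flag for $S$. If more than $k$ machines accept $f$, then $f\in S$ and all of them accept. Both conditions of Definition 4 follow.

Conversely, let $A_e$ be the class accepted by the $e$th member of a given team, and let $A_e=\emptyset$ if there is no such member. Put $S=\{f:\operatorname{card}E(f)>k\}$. At time $s$, let $M_j$ copy the current program of member number $R_j(f[s])$, if that member exists, and output $0$ otherwise. If member $e$ succeeds on $f$, then $e$ is the limit of some $R_j$ with $j\le\operatorname{card}E(f)$. Thus $M_j$ identifies $f$, and $j\le k$ if $f\notin S$. Q.E.D.

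Call $(p,q)$ *admissible* unless $p$ is irrational and $(1-q)/p$ is a positive integer. All pairs $(p,0)$ and $(p,1)$ are admissible.

**Theorem 3.** *Let ID be BC or $\mathrm{EX}^a$ with $a\in\mathbb N\cup\{*\}$. Let $\mathfrak M\subseteq\mathbb{TF}$, and let $(p,q)$ be admissible. Put $n=\lfloor1/p\rfloor$ and $k=\lfloor(1-q)/p\rfloor$. Then*
$$\mathfrak M\text{-}\mathrm{ID}_{\rm prob}(p,q)=\mathfrak M\text{-}\mathrm{ID}_{\rm freq}(p,q)=\mathfrak M\text{-}\mathrm{ID}_{\rm team}(n,k).$$

*Proof.* We first simulate teams, and then simulate probabilistic and frequency machines by teams.

*Part 1: Simulating a team.* Take $S$ and $M_1,\dots,M_n$ from Lemma 2. By admissibility there is a rational $r\ge p$ with $nr\le1$ and $kr\le1-q$. If $k=0$, take $r=1/n$. Write $r=w/t$ with $t\ge2$.

Choose a flag for $S$ and *stretch* it, so that a $0$ at time $s$ is repeated up to time $s^2$. This does not change the accepted class. Equip the machines with signals as in Lemma 2. Allot $w$ sides of a $t$-sided coin to each machine, and let the remaining sides produce only error messages. The probabilistic machine flips once and follows the resulting side. The frequency machine follows side $s\bmod t$ at time $s$.

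On $U\cup(S\cap\mathfrak M)$ some team member succeeds, so both machines succeed with probability or frequency at least $r$. Outside $S$, all but $kw$ sides send error messages simultaneously throughout infinitely many intervals $[s,s^2]$. So both machines reject with probability or frequency at least $1-kr\ge q$.

For the remaining parts, fix positive rationals $\pi,\delta$ with
$$\pi+\delta<p,\qquad (n+1)\pi>1,\qquad (k+1)\pi>1-q.$$
Call $f$ *good* if the given machine succeeds on it with probability, or frequency, at least $p$.

*Part 2: Simulating a probabilistic machine.* Let $\mu$ be the measure on coin sequences, and let $(e_s^\omega,\beta_s^\omega)$ be the output on $f[s]$. For $u\le v$, let $G_{u,v}$ consist of those $\omega$ that satisfy the following for all $s\in[u,v]$.

- For $\mathrm{EX}^a$: $\beta^\omega_s=1$, $e^\omega_s=e^\omega_u$, and no convergent error $x\ge u$ of $e^\omega_u$ is visible at time $v$.
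- For BC: $\beta^\omega_s=1$, and no convergent error of $e^\omega_s$ is visible at time $v$.

The set $G_{u,v}$ and its rational measure are computable from $f[v]$. These sets decrease in $v$, and the sets $G_u=\bigcap_vG_{u,v}$ increase in $u$. The union $G=\bigcup_uG_u$ contains all successful runs and contains only accepting runs. Put $\alpha(f)=\mu(G)$ and
$$S=\{f:\alpha(f)>(k+1)\pi\}.$$
This class is $\Sigma^0_2$. Indeed, $f\in S$ iff there are $u$ and a rational $\theta>(k+1)\pi$ such that $\mu(G_{u,v})\ge\theta$ for all $v\ge u$.

Functions in $S$ are rejected with probability less than $q$. So every function in $U\cup(S\cap\mathfrak M)$ is good. For a good $f$ there is a $j\in\{1,\dots,n\}$ with
$$j\pi<\alpha(f)\le(j+1)\pi,\tag{1}$$
and $j\le k$ if $f\notin S$. By Lemma 2, it suffices to construct an IIM $M_j$ identifying all good functions that satisfy (1).

At time $v$, the machine $M_j$ takes the least $u\le v$ with $\mu(G_{u,v})\ge j\pi$, and outputs $0$ if there is none. This choice converges to the least $u$ with $\mu(G_u)\ge j\pi$. For this $u$ we have $\mu(G\setminus G_u)\le\pi$. Hence the successful runs in $G_u$ have measure greater than $\delta$.

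For $\mathrm{EX}^a$, the finite set $E_v=\{e^\omega_u:\omega\in G_{u,v}\}$ decreases and thus stabilizes. Its final members have no convergent error $x\ge u$, and one of them is the final program of a successful run. Let $M_j$ output a program that copies $f$ below $u$ and otherwise returns the first value found by dovetailing $E_v$. These outputs converge. The limit program has no convergent error, and it diverges only where the successful program does.

For BC, give each program $e$ the weight $\mu\{\omega\in G_{u,v}:e^\omega_v=e\}$. Let $M_j$ output a program that, on $x$, waits for a value computed by programs of total weight greater than $\delta$. A wrong value has weight at most $\mu(G_{u,v}\setminus G_u)$, which tends to $0$. For large $v$, the programs for $f$ have weight greater than $\delta$. Thus almost all outputs compute $f$.

*Part 3: Simulating an $\mathrm{EX}^a$ frequency machine.* Let $f\in A_e$ iff, for almost all $m$, at least $\pi m$ of the first $m$ outputs equal $(e,1)$. These classes are uniformly $\Sigma^0_2$, and $\operatorname{card}E(f)\le n$. Put $S=\{f:\operatorname{card}E(f)>k\}$ and $M_j=R_j$.

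On $S$, the error messages have upper density at most $1-(k+1)\pi<q$. So all functions in $U\cup(S\cap\mathfrak M)$ are good. For a good $f$, the set $E(f)$ contains a program $e$ with $\varphi_e=_af$. Lemmas 1 and 2 now apply.

*Part 4: Simulating a BC frequency machine.* For $m\le v$, let $w(m,v)$ count those among the first $m$ outputs that are not error messages and have no convergent error visible at time $v$. Put
$$w(m)=\lim_vw(m,v),\qquad\alpha(f)=\liminf_m w(m)/m,$$
and define $S$ from $\alpha$ as before. Then $f\in S$ iff, for some $u$ and some rational $\theta>(k+1)\pi$, we have $w(m,v)\ge\theta m$ whenever $u\le m\le v$. So $S$ is $\Sigma^0_2$. On $S$ the error messages have upper density less than $q$, and good functions have $\alpha(f)\ge p$. As in Part 2, it suffices to identify the good functions satisfying (1).

Put $\gamma=\pi+\delta$. At time $v$, let $M_j$ choose the largest $m\le v$ with $w(m,v)<(j\pi+\gamma)m$, and output $0$ if there is none. By (1), infinitely many $m$ eventually qualify, so the chosen $m$ tends to infinity. The output program waits for a value computed by more than $\gamma m$ of the $w(m,v)$ counted outputs.

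For large $m$ we have $w(m)\ge j\pi m$, so fewer than $\gamma m$ counted outputs have a convergent error. Since $\gamma<p$, more than $\gamma m$ of them compute $f$. Hence almost all outputs of $M_j$ are correct. Q.E.D.

We now recover the classes of Kinber and Zeugmann (1991). Their probabilistic machines must, on each $f\in\mathfrak M$, either reject on all runs, or accept on all runs and succeed with probability at least $p$. Their frequency machines must either reject, or accept and succeed with frequency $p$. The second alternative is required on $U$.

**Corollary 4.** *Let $\mathrm{ID}\in\{\mathrm{EX},\mathrm{BC}\}$. The classes $\mathfrak M\text{-}\mathrm{RID}_{\rm prob}(p)$ and $\mathfrak M\text{-}\mathrm{RID}_{\rm freq}(p)$ of Kinber and Zeugmann both equal $\mathfrak M\text{-}\mathrm{ID}_{\rm team}(\lfloor1/p\rfloor,0)$. They equal $\mathfrak M\text{-}\mathrm{ID}_{\rm prob}(p,q)$ whenever $p+q>1$.*

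*Proof.* Their machines satisfy Definitions 2 and 3 with $q=1$, after stretching the error messages in the frequency case. Conversely, for $k=0$ all sides in Part 1 use one common flag, so the machines built there are of their kind. Finally, $p+q>1$ means $k=0$. Q.E.D.

### 3.2. Hierarchy Results

If an effectively closed class $C$ lies in $\mathrm{ID}_{\rm team}(n)$, then Lemma 2 with $S=C$ gives $C\in\mathbb{TF}\text{-}\mathrm{ID}_{\rm team}(n,0)$. We therefore seek effectively closed separating classes.

The difficulty is that a decidable tree must keep all future moves of a diagonalization available, and yet may have no nonrecursive path. We arrange that boundedly many future changes affect any initial segment. Every path will then be a finite variant of a diagonal function.

**Theorem 5.** *Let $J\in\{\mathrm{EX},\mathrm{BC}\}$, $b\in\mathbb N$, and $N\ge1$. There is an effectively closed class $C=C(J,b,N)\subseteq\mathbb R$ such that*

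1. $C\notin J^b_{\rm team}(N)$;
2. $C\in\mathrm{EX}_{\rm team}(N+1)$;
3. $C\in J^a_{\rm team}(n)$ *for all $a,n\in\mathbb N$ with* $n(\lfloor a/(b+1)\rfloor+1)>N$.

*Proof.* Let $i$ encode a team $M_1,\dots,M_N$ from our effective list. Uniformly in $i$, we carry out stages $s=i+1,i+2,\dots$.

At the beginning of stage $s$ we have a binary function $g_s$ of finite support, and *levels* $1,\dots,N+1$ with markers
$$m_1(s)\le\dots\le m_{N+1}(s)=s.$$
Each level $j\le N$ *holds* one team member, and different levels hold different members. Initially $g_{i+1}=0^i10^\infty$, all markers equal $i+1$, and level $j$ holds $M_j$. Put $H_j(s)=[m_j(s),m_j(s)+b]$.

*Stage $s$.* Suppose level $j\le N$ holds $M$, and let $m=m_j(s)$. The level is *ready with the set $X$* in the following circumstances.

- If $J=\mathrm{BC}$: for some $t\in[m,s]$, the set $X\subseteq[t,s)$ has $b+1$ elements, and $\varphi_{M(g_s[t])}(x)=g_s(x)$ within $s$ steps for every $x\in X$.
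- If $J=\mathrm{EX}$: either $X=\emptyset$ and $M(g_s[t])\ne M(g_s[m])$ for some $t\in[m,s]$; or $X=\{x\}$, where $x\in H_j(s)$, $x<s$, and $\varphi_{M(g_s[m])}(x)=g_s(x)$ within $s$ steps.

Level $N+1$ is always ready with $X=\emptyset$. The least ready level $j$ *acts*, using the first suitable $X$ found:

- Obtain $g_{s+1}$ by flipping the values of $g_s$ on $X$.
- Set the markers of all levels $\ge j$ to $s+1$.
- If $j\le N$, give level $j$ the cyclically next member among those not held by levels $<j$. Distribute the remaining members to levels $j+1,\dots,N$ in increasing order.

Levels $<j$ are unchanged. This ends the stage.

Markers never decrease. An action of level $j$ at stage $s$ changes at most $b+1$ values, all in $[m_j(s),s)$. If $J=\mathrm{EX}$, the changes lie in $H_j(s)$.

Let $\lambda$ be the least level acting infinitely often. Choose $s^*$ such that no smaller level acts at any stage $\ge s^*$. Then $m_\lambda(s)\to\infty$, and the pointwise limit $f=\lim_s g_s$ exists and satisfies
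$$f[m_\lambda(s)]=g_s[m_\lambda(s)]\qquad(s\ge s^*).\tag{2}$$
In particular, $f$ is recursive.

*Claim 1. No team member $J^b$-identifies $f$.*

From stage $s^*$ on, a level $j<\lambda$ keeps its member $M$ and its marker $m$, and is never ready. Suppose that $M$ identifies $f$. If $J=\mathrm{BC}$, some program $M(f[t])$ with $t\ge m$ is correct at $b+1$ arguments $\ge t$. If $J=\mathrm{EX}$, either $M$ changes its mind after $f[m]$, or $M(f[m])$ is its final program and is correct somewhere in $[m,m+b]$. Since $g_s\to f$, level $j$ is then ready at all large stages, a contradiction.

Every other member $M$ is held by level $\lambda$ at infinitely many of its actions. Consider such an action at a stage $s\ge s^*$, and put $m=m_\lambda(s)$. By (2), $f[s+1]=g_{s+1}[s+1]$.

If $J=\mathrm{BC}$, then $f[t]=g_s[t]$, and $M(f[t])$ has $b+1$ errors, where $t\ge m$. If $J=\mathrm{EX}$, either $M$ changes its mind on $f$ after $f[m]$, or $M(f[m])$ errs at some $x\ge m$. These values of $m$ are unbounded. Hence $M$ fails in the BC case. In the EX case it diverges, or its final program has infinitely many errors. This proves Claim 1.

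*Claim 2. For every $s>i$, the strings $f[s]$ and $g_s[s]$ differ in at most $N(b+1)$ places.*

Once a level has acted at a stage $\ge s$, its marker exceeds $s$ forever. So from stage $s$ on, each of the levels $1,\dots,N$ changes values below $s$ at most once. This proves Claim 2.

Let $C_i$ consist of the binary functions $h$ beginning with $0^i1$ such that, for all $s>i$, the strings $h[s]$ and $g_s[s]$ differ in at most $N(b+1)$ places. Put
$$C=\{0^\infty\}\cup\bigcup_iC_i.$$
This class is effectively closed. Claim 2 gives $f\in C_i$, so Claim 1 yields assertion 1. Since $g_s\to f$, every $h\in C_i$ differs from $f$ in at most $N(b+1)$ places. Thus $C\subseteq\mathbb R$.

Our learners for $C$ output a fixed program for $0^\infty$ until they see a $1$. They then know $i$ and can simulate the construction. Fix $r\ge0$ and a level $L$. The next two claims concern all $h\in C_i$, for all $i$ whose level $\lambda$ satisfies
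$$L-r\le\lambda\le L.\tag{3}$$

*Claim 3. If $J=\mathrm{EX}$ or $r=0$, then one IIM $\mathrm{EX}^{r(b+1)}$-identifies all these $h$.*

Put $L_0=\max(1,L-r)$. By (3), the learner can find in the limit the least $u>i$ such that no level $<L_0$ acts at a stage $\ge u$. Define $\psi_u(x)=g_s(x)$ for the least $s\ge u$ such that
$$x<m_L(s)\quad\text{and}\quad x\notin H_j(s)\ \text{ for }L_0\le j<L.$$

The value at $x$ is never changed from this stage on. Levels $\ge L$ have their markers above $x$. A level $j\in[L_0,L)$, which exists only if $J=\mathrm{EX}$, changes values in $H_j(s)$ or, after its marker has moved, above $s$. Hence $\psi_u\subseteq f$.

The markers of all levels $\ge\lambda$ tend to infinity. So $\psi_u$ is undefined only on the final intervals $H_j$ with $L_0\le j<\lambda$, which contain at most $r(b+1)$ points.

The learner outputs a program for $\psi_u$, with its current value of $u$, corrected at the visible convergent errors relative to $h$. Since $h=_*f$, these corrections stabilize. This proves Claim 3.

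*Claim 4. One IIM $\mathrm{BC}^{r(b+1)}$-identifies all these $h$.*

At time $v>i$ the learner outputs the following program. Below $v$ it copies $h$. For $s\ge v$, let $L(s)$ be the minimum of $L$ and all levels acting at stages in $[v,s)$. On $x\ge v$, the program returns $g_s(x)$ for the least $s\ge v$ with $x<m_{L(s)}(s)$.

Let $v\ge s^*$ exceed all arguments on which $h$ and $f$ differ. Then $L(s)$ descends from $L$ to $\lambda$, so the program is total. Suppose that a returned value $g_s(x)$ is wrong. Then some level $j$ flips $x$ at a stage $s'\ge s$.

We show that $j<L(s')$. Assume $j\ge L(s')$. If $L(s')=L(s)$, then $m_j(s')\ge m_{L(s)}(s)>x$. If $L(s')<L(s)$, then level $L(s')$ acted at a stage in $[s,s')$, and so $m_j(s')>s>x$. In both cases level $j$ cannot flip $x$.

Thus every error is caused at a stage at which $L(\cdot)$ drops. There are at most $r$ such stages, and each flips at most $b+1$ values. This proves Claim 4.

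For assertion 2, apply Claim 3 with $r=0$ and $L=1,\dots,N+1$. For assertion 3, put $r=\lfloor a/(b+1)\rfloor$ and cover $\{1,\dots,N+1\}$ by at most $n$ intervals of at most $r+1$ levels each. Apply Claim 3 or Claim 4 to the right endpoint of each interval. Q.E.D.

The standard device of repeating each value infinitely often gives two further classes. Assertion 1 below strengthens Theorem 14 of Kinber and Zeugmann (1991), since one effectively closed class now serves for all finite anomaly bounds.

**Corollary 6.** *For every $N\ge1$ there are effectively closed classes of recursive functions in*

1. $\mathrm{EX}_{\rm team}(N+1)\setminus\bigcup_{b\in\mathbb N}\mathrm{BC}^b_{\rm team}(N)$;
2. $\mathrm{BC}\setminus\mathrm{EX}^*_{\rm team}(N)$.

*Proof.* Put $\tilde h(\langle x,y\rangle)=h(x)$ and $\tilde C=\{\tilde h:h\in C\}$. This operation preserves effective closedness, and it preserves EX- and BC-identifiability by teams of any given size.

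For assertion 1, take $C=C(\mathrm{BC},0,N)$. If $\varphi_e=_b\tilde h$, we compute $h(x)$ by waiting until $b+1$ of the values $\varphi_e(\langle x,y\rangle)$ with $y\le2b$ agree. So a $\mathrm{BC}^b$-team for $\tilde C$ yields a BC-team of the same size for $C$.

For assertion 2, take $C=C(\mathrm{EX},0,N)$, which lies in $\mathrm{EX}^N\subseteq\mathrm{BC}$. If $\varphi_e=_*\tilde h$, the convergent errors of $e$ can be corrected in the limit. Dovetailing the corrected program over $y$ then computes $h(x)$. So an $\mathrm{EX}^*$-team for $\tilde C$ yields an EX-team of the same size for $C$. Q.E.D.

### 3.3. The Inclusion Problem

Throughout this section, $I^a$ and $J^b$ are types with $J^b\ne\mathrm{BC}^*$. Put
$$c=c(I^a,J^b)=\begin{cases}1,&\text{if }I=\mathrm{EX},\text{ and }J=\mathrm{BC}\text{ or }b=*,\\ \lfloor a/(b+1)\rfloor+1,&\text{if }I=J\text{ and }a,b\in\mathbb N,\\ \infty,&\text{otherwise.}\end{cases}$$

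The following simulation is known (Case and Smith, 1983; Smith, 1982; Daley, 1983). We include a proof for completeness.

**Proposition 7.** *If $c<\infty$, then $I^a\subseteq J^b_{\rm team}(c)$.*

*Proof.* The first case in the definition of $c$ follows from $\mathrm{EX}^a\subseteq\mathrm{EX}^*\subseteq\mathrm{BC}$. In the second case, let $M$ identify $f$. We use one machine for each multiple $\ell_0\le a$ of $b+1$.

For EX, this machine corrects the current program of $M$ at the first $\ell_0$ arguments where it has not yet been seen to be right. It succeeds if the number of errors of $M$'s final program lies in $[\ell_0,\ell_0+b]$.

For BC, let $d\le a$ be the limit superior of the numbers of convergent errors of the programs $M(f[t])$. Consider the machine with $\ell_0\le d\le\ell_0+b$. At time $v$, let $E_\ell$ contain those programs $M(f[t])$, $t\le v$, that have at least $\ell$ and at most $a$ visible convergent errors. For large $v$ and all $\ell\le d$, two facts hold.

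- Each member of $E_\ell$ has at most $d-\ell$ convergent errors $\ge v$. Indeed, each of the finitely many programs with more than $d$ convergent errors is eventually excluded or has all of them below $v$.
- Some member of $E_\ell$ is correct at all $x\ge v$. Take a fixed output of $M$ with exactly $d$ convergent errors and at most $a$ errors altogether.

The new program copies $f$ below $v$. It then treats $x=v,v+1,\dots$ in order, keeping a counter $\ell$ that starts at $\ell_0$. It searches for an $e\in E_\ell$ with $\varphi_e$ defined on $[v,x]$. If $\varphi_e$ contradicts more than $\ell-\ell_0$ of the values already returned on $[v,x)$, it increases $\ell$ and searches again. Otherwise it returns $\varphi_e(x)$.

We check inductively that $\ell\le d$ and that at most $d-\ell_0$ returned values are wrong. When $\ell=d$, the program $e$ found is correct on $[v,x]$, so $\ell$ does not increase. After a value is returned, the number of errors is at most $(\ell-\ell_0)+(d-\ell)$. Every search terminates by the second fact. Hence the new program has at most $b$ errors. Q.E.D.

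Section 3.2 shows that this simulation is optimal even for effectively closed classes.

**Theorem 8.** *Let $n\ge1$, $N\ge0$, and $cn>N$. Then $I^a_{\rm team}(n)\setminus J^b_{\rm team}(N)$ contains a nonempty effectively closed class of recursive functions.*

*Proof.* For $N=0$, take $\{0^\infty\}$. For $N\ge1$ there are four cases.

- If $I=\mathrm{EX}$ and $J=\mathrm{BC}$, then $n>N$. Take $C(\mathrm{BC},b,N)$.
- If $I=J=\mathrm{EX}$ and $b=*$, then $n>N$. Take $C(\mathrm{BC},0,N)$.
- If $I=J$ and $b\in\mathbb N$, take $C(J,b,N)$. For $a=*$, note that this class lies in $J^{N(b+1)}$.
- If $I=\mathrm{BC}$ and $J=\mathrm{EX}$, use Corollary 6(2). Q.E.D.

To control the parameter $k$, we move a separating class out of the $\Sigma^0_2$ class of Lemma 2. The inserted blocks will not depend on the function being moved. For this reason the number of anomalies is preserved.

**Lemma 9.** *Let $W\subseteq\mathbb R$ be nonempty and effectively closed, and let $K$ be an infinite decidable binary tree. There is a class $U\subseteq\mathbb R$ with the following properties, for every type ID and every $n\ge0$.*

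(a) *If $W\in\mathrm{ID}_{\rm team}(n)$, then $U\in\mathrm{ID}_{\rm team}(n)$.*

(b) *Let $S$ be $\Sigma^0_2$. Suppose that for every $\ell$ there is a path $z$ of $K$ with $\sigma z\notin S$ for all $\sigma\in\{0,1\}^\ell$. If $U\setminus S\in\mathrm{ID}_{\rm team}(n)$, then $W\in\mathrm{ID}_{\rm team}(n)$.*

(c) *If $K$ has no recursive path, then $U=Q\cap\mathbb R$ for some effectively closed $Q$.*

*Proof.* Regard $\varphi_i$ as a possibly partial flag, and put $\ell_0=i+1$. Given $\ell_s$, say that $\tau\in K$ *qualifies* if, for every $\sigma\in\{0,1\}^{\ell_s}$, the function $\varphi_i$ outputs $0$ within $|\tau|$ steps on some prefix of $\sigma\tau$ longer than $\ell_s$. This is decidable. Let $\tau_s$ be the first qualifying string in length-lexicographic order, and put $\ell_{s+1}=\ell_s+|\tau_s|+1$.

Call $i$ *complete* if all $\tau_s$ exist. For complete $i$ define
$$\iota_i(g)=0^i1\,\tau_0\,g(0)\,\tau_1\,g(1)\cdots,$$
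and let
$$U=\{0^\infty\}\cup\{\iota_i(g):i\text{ complete},\ g\in W\}.$$

For complete $i$, the blocks are computable uniformly in $i$. Hence data and programs translate between $g$ and $\iota_i(g)$ in both directions without new anomalies. A learner for $U$ reads $i$ from its input and conjectures $0^\infty$ until then. This proves (a).

For (b), let $i$ be an index of a flag for $S$. Given $\ell_s$, choose the corresponding path $z$. The flag is $0$ infinitely often on each of the finitely many functions $\sigma z$. So every sufficiently long prefix of $z$ qualifies, and $i$ is complete.

By the choice of the blocks, the flag is $0$ infinitely often on each $\iota_i(g)$. Thus $\iota_i(W)\subseteq U\setminus S$. A team for the latter class therefore translates into a team for $W$.

For (c), consider the tree consisting of the strings $0^j$ and all strings
$$0^i1\,\tau_0\,y_0\cdots\tau_{s-1}\,y_{s-1}\,\rho\qquad(s\ge0)$$
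with the following two properties. First, $y_0\cdots y_{s-1}$ lies on the tree of $W$. Second, either $\rho=\tau_s$, or $\rho\in K$ and no string of length at most $|\rho|$ qualifies as $\tau_s$.

This tree is decidable. Let $Q$ be its set of paths. Then $U\subseteq Q$. Any other path reaches a block that does not exist and continues as a path of $K$, so it is not recursive. Q.E.D.

We can now give the exact conditions for inclusion.

**Theorem 10.** *Let $J^b\ne\mathrm{BC}^*$ and $c=c(I^a,J^b)$. Let $n,n'\ge1$, $0\le k\le n$, and $0\le k'\le n'$.*

1. *If $\mathbb R\subseteq\mathfrak N\subseteq\mathfrak M\subseteq\mathbb{TF}$, then*
$$\mathfrak M\text{-}I^a_{\rm team}(n,k)\subseteq\mathfrak N\text{-}J^b_{\rm team}(n',k')\iff cn\le n'\text{ and }ck\le k'.$$
2. *Furthermore,*
$$\mathbb R\text{-}I^a_{\rm team}(n,k)\subseteq\mathbb{TF}\text{-}J^b_{\rm team}(n',k')\iff cn\le k'.$$

*For $c=\infty$ both right-hand sides are false.*

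*Proof.* For sufficiency, take the normal form of Lemma 2 and replace each machine by $c$ machines according to Proposition 7. List the replacements of $M_1,\dots,M_k$ first, and add arbitrary machines at the end to reach $n'$. In assertion 1, keep the class $S$. In assertion 2, replace it by $\emptyset$.

*Necessity in 1.* Suppose $cn>n'$. Theorem 8 gives an effectively closed class in $I^a_{\rm team}(n)\setminus J^b_{\rm team}(n')$. It belongs to $\mathbb{TF}\text{-}I^a_{\rm team}(n,0)$ and thus refutes the inclusion.

Now suppose $c<\infty$ and $ck>k'$, so that $k\ge1$. By Theorem 8, choose an effectively closed $W\in I^a_{\rm team}(k)\setminus J^b_{\rm team}(k')$. Apply Lemma 9 with the full binary tree as $K$. By (a),
$$U\in I^a_{\rm team}(k)\subseteq\mathfrak M\text{-}I^a_{\rm team}(n,k).$$
Assume that $U\in\mathfrak N\text{-}J^b_{\rm team}(n',k')$, and take $S$ from Lemma 2. Then $S\cap\mathbb R\in J^b_{\rm team}(n')$ and $U\setminus S\in J^b_{\rm team}(k')$.

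Fix $\ell$, and suppose that every recursive binary $z$ had some $\sigma\in\{0,1\}^\ell$ with $\sigma z\in S$. Trying each prefix $\sigma$ with each of the $n'$ machines would give $n'2^\ell$ machines that $J^b$-identify all recursive binary functions. This is impossible by Theorem 8. So the hypothesis of (b) holds, and we obtain $W\in J^b_{\rm team}(k')$, a contradiction.

*Necessity in 2.* Suppose $cn>k'$, and choose an effectively closed $W\in I^a_{\rm team}(n)\setminus J^b_{\rm team}(k')$. Let $K$ be an infinite decidable binary tree without a recursive path (Kleene, 1952). By Lemma 9(a) and (c), and by Lemma 2 with $S=Q$,
$$U\in\mathbb R\text{-}I^a_{\rm team}(n,0)\subseteq\mathbb R\text{-}I^a_{\rm team}(n,k).$$
Assume that $U\in\mathbb{TF}\text{-}J^b_{\rm team}(n',k')$, and take $S$ from Lemma 2. Every member of $S$ is identified and is therefore recursive. So any path of $K$ satisfies the hypothesis of (b). Again $W\in J^b_{\rm team}(k')$, a contradiction. Q.E.D.

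Combining Theorems 3 and 10 gives all breakpoints of two-sided error inference.

**Corollary 11.** *Let ID be BC or $\mathrm{EX}^a$, let $\mathbb R\subseteq\mathfrak M\subseteq\mathbb{TF}$, and let $(p,q)$ and $(p',q')$ be admissible. Then $\mathfrak M\text{-}\mathrm{ID}_{\rm prob}(p,q)\subseteq\mathfrak M\text{-}\mathrm{ID}_{\rm prob}(p',q')$ iff*
$$\lfloor1/p\rfloor\le\lfloor1/p'\rfloor\quad\text{and}\quad\lfloor(1-q)/p\rfloor\le\lfloor(1-q')/p'\rfloor.$$
*The same holds for frequency identification.*

In particular, under these assumptions the error can always be made one-sided exactly if $p+q>1$. The last corollary answers the two questions mentioned in the Introduction.

**Corollary 12.**

1. *For all $a\in\mathbb N$, we have $\mathbb{TF}\text{-}\mathrm{RBC}^{a+1}\not\subseteq\mathrm{BC}^a$ and $\mathbb{TF}\text{-}\mathrm{RBC}^a\not\subseteq\mathrm{BC}_{\rm team}(a)$. Hence $\mathfrak M\text{-}\mathrm{RBC}^a\subset\mathfrak M\text{-}\mathrm{RBC}^{a+1}$ for every $\mathfrak M\subseteq\mathbb{TF}$.*
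2. *For all $n\ge1$ and $\mathrm{ID}\in\{\mathrm{EX},\mathrm{BC}\}$, we have $\mathbb{TF}\text{-}\mathrm{RID}_{\rm freq}(1/n)\subset\mathbb R\text{-}\mathrm{RID}_{\rm freq}(1/n)$. Moreover, $\mathbb R\text{-}\mathrm{REX}\not\subseteq\mathbb{TF}\text{-}\mathrm{RBC}_{\rm freq}(1/n)$.*

*Proof.* Assertion 1 follows from Theorem 8, since $c(\mathrm{BC}^{a+1},\mathrm{BC}^a)=2$ and $c(\mathrm{BC}^a,\mathrm{BC})=a+1$. Assertion 2 follows from Corollary 4 and Theorem 10(2) with $k'=0$. Q.E.D.

### 3.4. Conclusions and Open Problems

For $\mathrm{EX}^a$ and BC, and for admissible parameters, two integers determine the power of two-sided error inference. One counts the members of a team, and the other counts how many of them may accept without any being right. On sets containing the recursive functions, neither resource can replace the other. Removing anomalies multiplies both by the same factor as in ordinary team inference. Reliability on the recursive functions is of no help when reliability on all total functions is demanded.

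Our results have three limits. Theorem 3 makes no claim about $\mathrm{BC}^a$ with $a\ge1$, so for these types our results concern teams only. For inadmissible pairs $(p,q)$, Parts 2 to 4 of its proof still give the simulation by teams, but we have not determined the exact power. Finally, Theorem 10 compares two different sets of functions only in the cases stated there. It would be of interest to know the inclusions for arbitrary $\mathfrak M$ and $\mathfrak N$ between $\mathbb R$ and $\mathbb{TF}$.

## Summary

Let ID be BC or $\mathrm{EX}^a$, let $\mathbb R\subseteq\mathfrak M\subseteq\mathbb{TF}$, and put
$$T(n,k)=\mathfrak M\text{-}\mathrm{ID}_{\rm team}(n,k)=\mathfrak M\text{-}\mathrm{ID}_{\rm prob}(1/n,\,1-k/n)=\mathfrak M\text{-}\mathrm{ID}_{\rm freq}(1/n,\,1-k/n).$$

$$\begin{array}{ccccccc}
T(1,0)&\subset&T(2,0)&\subset&T(3,0)&\subset&\cdots\\
\cap&&\cap&&\cap\\
T(1,1)&\subset&T(2,1)&\subset&T(3,1)&\subset&\cdots\\
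&&\cap&&\cap\\
&&T(2,2)&\subset&T(3,2)&\subset&\cdots\\
&&&&\cap\\
&&&&T(3,3)&\subset&\cdots
\end{array}$$

For EX and BC, the top row is the hierarchy of Kinber and Zeugmann, and the diagonal is that of Podnieks, Smith, and Pitt. The only inclusions are those that follow by transitivity.
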